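\documentclass[oneside,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\Per}{\operatorname{Per}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Mosaics of asymptotically least surface area\\
have Gaussian--Voronoi sections}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For stationary mosaics in $\R^d$ whose integral range is at most the volume of a ball of radius $R$, the least surface area per unit volume is $(\sqrt2+o(1))d/R$ as $d\to\infty$. We show that locally there is only one way to attain this value. For every sequence of such mosaics that attains it, with convex cells or not, the rescaled sections by most planes of a fixed dimension converge in finite-dimensional distributions to the Gaussian--Voronoi tessellation. The rescaled correlation functions, averaged over directions, converge uniformly to one explicit function. This applies in particular to periodic asymptotic solutions of Kelvin's problem. The same limit arises for asymptotically optimal mosaics on high-dimensional spheres with cells of vanishing measure, and for asymptotically optimal fundamental domains of $\R^d/\Z^d$. All three results follow from a qualitative stability theorem for the Gaussian multi-bubble inequality with many small cells.
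\end{abstract}

\noindent{\small\emph{Keywords:} Random Mosaic; Correlation Function; Kelvin Problem; Gaussian--Voronoi Tessellation; Sphere\\
\emph{2020 MSC:} Primary 60D05; Secondary 60G60; 49Q20}

\section{Introduction}

Divide a space at random into cells and give the cells independent and identically distributed (i.i.d.)\ values. The result is a simple mosaic random field, and its correlation function $\rho(x,y)$ is the probability that $x$ and $y$ share a cell. For a stationary mosaic in $\R^d$, the integral range $\int\rho$ is the mean volume of the cell at the origin. The slope of $\rho$ at the origin is proportional to the surface area $S$ of the cells per unit volume. The most regular field with a given integral range therefore comes from a mosaic of least surface area.

Schwab, Schlather, and Potthoff \cite{SSP} compute the correlation functions of a large family of mosaic fields on subsets of $\R^d$, the sphere, the cylinder, and the torus. Their formulae show that disjointness of the cells has a price. A ball of radius $R$ has surface-to-volume ratio $d/R$, the dead leaves mosaic made of such balls has $S=2d/R$, and a Poisson hyperplane mosaic of the same integral range is rougher by a factor of order $\sqrt d$. This raises the question of what the best mosaics look like and which correlation functions they have.

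For cells of equal volume this is Kelvin's problem \cite{Kel}, which Hales \cite{Hal} solved in the plane. In high dimensions, Novaga and Song \cite{NS} recently proved that the least surface area of a convex lattice tile is asymptotically $\sqrt2$ times that of a ball of the same volume. Their lower bound combines Gaussian smoothing with the multi-bubble theorem of Milman and Neeman \cite{MN}. This determines the optimal value but does not describe the mosaics that attain it. Global uniqueness cannot hold, because both lattice tilings and mosaics built from Poisson processes are asymptotically optimal. The uniqueness theorem of \cite{MN} does not apply either, since it concerns exact minimizers with a fixed number of cells.

A candidate for the local structure is known. Gusakova, Kabluchko, and Th\"ale \cite{GKT} showed that sections of the Poisson--Voronoi mosaic converge, as the ambient dimension grows, to the Gaussian--Voronoi tessellation. Its correlation function is
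\begin{align}\label{eq:rho}
\rho_\infty(r)=\E\,\frac{1}{\Phi(N)+e^{r^2/2-rN}\,\Phi(r-N)},\qquad r\ge0,
\end{align}
where $N$ is standard normal with distribution function $\Phi$. In extreme value theory \eqref{eq:rho} is known as a concurrence probability \cite{DRS}.

In this paper we prove that asymptotic optimality alone forces this limit as $d\to\infty$. No convexity, connectedness, isotropy, or mixing is assumed. We treat stationary mosaics in $\R^d$ with bounded integral range (Theorem~\ref{thm:Rd}), mosaics on the sphere with cells of vanishing measure (Theorem~\ref{thm:sphere}), and fundamental domains of the torus (Theorem~\ref{thm:torus}). Thus an optimal slope at the origin determines the whole limiting correlation function, and all higher-order same-cell probabilities too. The results are asymptotic, and we obtain no rate of convergence.

The lower bounds on $S$ follow the method of \cite{NS} and are included because they define optimality. Our contribution is the case of asymptotic equality, which is settled in Gaussian space (Theorem~\ref{thm:main}). There we attach a unit vector to each cell and show that these vectors form an approximate paired calibration in the sense of Lawlor and Morgan \cite{LM}. It follows that the limiting cells are the regions on which one of countably many affine functions is largest, and that the slopes of these functions are independent. Translation invariance then forces their heights to form a Poisson process. The idea of this last step comes from the work of Ruzmaikina and Aizenman \cite{RA} on competing particles.

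\section{The Model}

A \emph{mosaic} on a space $M$ is a jointly measurable map $L:\Omega\times M\to\N$. Its cells are $C_i=\{L=i\}$, the cell containing $x$ is $C(x)$, and $\rho(x,y)=P(L(x)=L(y))$. The \emph{pattern} of $L$ at $x_1,\dots,x_n$ is the array $(\1_{L(x_a)=L(x_b)})_{a,b}$. A sequence of mosaics \emph{converges} if all its patterns converge in law. This implies convergence of the finite-dimensional distributions of the associated simple mosaic fields. A mosaic in $\R^d$ is \emph{stationary} if the laws of its patterns are translation invariant, and then we write $\rho(w)=\rho(0,w)$.

The space $M$ will be $\R^d$ or $\R^d/\Z^d$ with Lebesgue measure, the sphere $\Sp^d$ with its uniform probability measure, or \emph{Gaussian space}, which is $\R^d$ with the standard Gaussian measure $\gamma$. Let $m$ denote this measure, and let $\Per(A)$ be the integral of its density against the variation $|D\1_A|$. The \emph{surface area} of a mosaic is
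\begin{align*}
S=\E\sum_i\Per(C_i),
\end{align*}
so that each interface is counted twice. For stationary mosaics in $\R^d$ the integral is taken over a unit cube. In the flat cases, $S(w)$ is defined in the same way with the directional variation $|\partial_w\1_A|$.

We use three standard Crofton-type bounds (see, e.g., \cite{Gal,Led}). If $X,X'$ are standard Gaussian vectors, independent of $L$, with cross-covariance $\cos\alpha$ times the identity, then
\begin{align}\label{eq:crofG}
P\bigl(L(X)\ne L(X')\bigr)\le\alpha S/\sqrt{2\pi}.
\end{align}
In the other spaces let $x'$ lie at distance $\alpha$ from $x$ in a uniform direction, where $x$ is arbitrary in the stationary case and uniform in the compact cases. Then
\begin{align}\label{eq:crof}
P\bigl(L(x)\ne L(x')\bigr)\le c_d\,\alpha S/2,
\end{align}
with asymptotic equality as $\alpha\to0$. Here $c_d\le d^{-1/2}$ is the mean of $|u_1|$ over the unit vectors $u\in\R^d$. Finally, stationary mosaics satisfy $1-\rho(w)\le S(w)/2$.

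To define the limit, let $(g_i,\xi_i)$ be a Poisson process on $\R\times\R^k$ with intensity $e^{-g}dg\,\gamma(d\xi)$. The \emph{Gaussian--Voronoi mosaic} is
\begin{align*}
L_\infty(z)=\operatorname*{arg\,max}_i\,\bigl(g_i+\ip{\xi_i}{z}\bigr),\qquad z\in\R^k.
\end{align*}
Its cells are convex. It is stationary and isotropic, since $L_\infty(z)$ minimizes $|z-\xi_i|^2+w_i$ for $w_i=-2g_i-|\xi_i|^2$, and the points $(w_i,\xi_i)$ have intensity proportional to $e^{w/2}dw\,d\xi$. Let $N,N'$ be independent standard normal variables. Mecke's formula gives
\begin{align*}
P\bigl(L_\infty(0)=L_\infty(z)\bigr)=\E\Bigl(\E\bigl[\max(1,e^{|z|(N'-N)})\bigm|N\bigr]^{-1}\Bigr),
\end{align*}
which equals $\rho_\infty(|z|)$. By Fatou's lemma,
\begin{align}\label{eq:slope}
\liminf_{r\to0}\frac{1-\rho_\infty(r)}{r}\ge\E(N'-N)_+=\frac1{\sqrt\pi}.
\end{align}

Optimal mosaics will be supplied by a weighted version of the dead leaves model. Let $M$ be Euclidean space, the torus, or the sphere. Let $\psi\ge0$ be smooth with compact support and $\int\psi^2dm=1$, radial in the case of the sphere, and let $\psi_y$ be its translate to $y$. For a Poisson process $(y_i,t_i)$ on $M\times(0,\infty)$ with intensity $m(dy)\,dt$, put
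\begin{align}\label{eq:DL}
L(x)=\operatorname*{arg\,min}_i\ t_i/\psi_{y_i}^2(x).
\end{align}
Each cell lies in a translate of the support of $\psi$. This is the tessellation of a max-stable field \cite{DK}. The idea of choosing a Dirichlet eigenfunction for $\psi$ goes back to \cite{KORW,AK}.

\begin{lemma}\label{lem:DL}
The mosaic \eqref{eq:DL} satisfies $S\le\sqrt8\,\|\nabla\psi\|_2$.
\end{lemma}
\begin{proof}
Consider the probability densities $p(y)=\psi_y^2(x)$ and $q(y)=\psi_y^2(x')$, and set $D(y)=\int(q(w)p(y)-p(w)q(y))_+\,m(dw)$. Mecke's formula gives $\rho(x,x')=\int pq/(q+D)\,dm$. Since $q+D\ge p$, we get $1-\rho(x,x')\le\int D\,dm$. If $x'$ lies at distance $\alpha$ from $x$ in direction $u$, then
\begin{align*}
\int D\,dm=\frac\alpha2\,\E|\ip{\Xi-\Xi'}{u}|+o(\alpha),
\end{align*}
where $\Xi,\Xi'$ are independent copies of $\nabla_x\log\psi_Y^2(x)$ and $Y$ has density $p$. We have $\E\,\Xi=0$ and $\E|\Xi|^2=4\|\nabla\psi\|_2^2$. Averaging over $u$ and using asymptotic equality in \eqref{eq:crof}, we obtain $S\le\E|\Xi-\Xi'|\le\sqrt8\,\|\nabla\psi\|_2$.
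\end{proof}

In what follows $X,Y,Z$, and $G_1,G_2,\dots$ are standard Gaussian vectors. They are independent of the mosaic, and of each other unless related by a formula.

\begin{lemma}\label{lem:MN}
For every $\delta>0$ there is a constant $K_\delta$ such that every mosaic on a Gaussian space of any dimension satisfies
\begin{align*}
S\ge(\sqrt2-\delta)\,\E\sqrt{-2\log\gamma(C(X))}-K_\delta.
\end{align*}
\end{lemma}
\begin{proof}
Put $e(p)=\E\,\Phi^{-1}(U^p)$ with $U$ uniform on $[0,1]$. This function is nonnegative and decreasing on $(0,1]$, and $e(1/n)$ is the mean of the maximum of $n$ independent standard normal variables. Hence $e(p)\sim\sqrt{-2\log p}$ as $p\to0$. It thus suffices to show that $\sum\Per(C_i)\ge\sqrt2\sum p_ie(p_i)$ for a fixed partition with $p_i=\gamma(C_i)>0$. Merging cells does not increase the left side, so we may assume that there are $n<\infty$ cells.

The theorem of Milman and Neeman \cite{MN} states that the total perimeter is at least that of the partition of $\R^n$ given by $W(x)=\arg\max_i(x_i+a_i)$, where the $a_i$ are chosen so that the cells have measures $p_i$. Its hypothesis $n\le d+1$ is arranged by adding coordinates. The interfaces of this partition have normals $(e_i-e_j)/\sqrt2$, so by the divergence theorem its total perimeter is $\sqrt2\,\E X_W$.

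Now let $W'$ minimize $-\log\Phi(X_i)/p_i$. Then $P(W'=i)=p_i$, and given $W'=i$ the variable $\Phi(X_i)$ has the law of $U^{p_i}$. Since $X_W+a_W\ge X_{W'}+a_{W'}$ and $\E a_W=\E a_{W'}$, we obtain $\E X_W\ge\E X_{W'}=\sum p_ie(p_i)$.
\end{proof}

We shall need to know that cells are small when seen through a Gaussian window. The function $f(y)=P(\alpha y+\beta Z\in C)$ has gradient $\kappa\,\E[Z;\alpha y+\beta Z\in C]$ with $\kappa=\alpha/\beta$. Jensen's inequality, applied to exponential moments of $Z$, gives
\begin{align}\label{eq:grad}
|\nabla f|\le\kappa f\sqrt{-2\log f}.
\end{align}
For an open set $O$, let $\lambda(O)$ be the infimum of $\|\nabla\psi\|_2^2/\|\psi\|_2^2$ over Lipschitz functions $\psi\in L^2(m)$ that vanish outside $O$. Cheeger's inequality states that $\lambda(O)\ge h^2/4$ if $\Per(A)\ge h\,m(A)$ for all $A\subseteq O$.

From now on we consider sequences and suppress their index. ``With high probability'' means with probability tending to one.

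\begin{lemma}\label{lem:small}
Let $s\to\infty$, and let $f:M\to(0,1]$ be smooth and integrable. Suppose that \eqref{eq:grad} holds and that
\begin{align*}
\lambda\bigl(\{f>e^{-s^2/2}\}\bigr)\ge(1-o(1))\,\kappa^2s^2/4.
\end{align*}
If $y$ is drawn from the density $f/\int f\,dm$, then $P\bigl(f(y)>e^{-(1-\delta)s^2/2}\bigr)\to0$ for every $\delta>0$.
\end{lemma}
\begin{proof}
Fix $q>1$ and put $t=\exp(-s^2/(2q^6))$, $O=\{f>t\}$, $F=\|f^{q/2}\1_O\|_2$, and $\psi=(f^{q/2}-t^{q/2})_+$. By \eqref{eq:grad}, $\|\nabla\psi\|_2\le\kappa sF/(2q^2)$. Eventually $\sqrt{\lambda(O)}\ge\kappa s/(2q)$, so $\|\psi\|_2\le F/q$. Moreover $F\le\|\psi\|_2+t^{q/2}m(O)^{1/2}$ and $m(O)\le t^{-1}\int f\,dm$, while $f^q\le t^{q-1}f$ outside $O$. Hence $\E f(y)^{q-1}\le K_q\,t^{q-1}$. The assertion follows from Markov's inequality with $q$ close to $1$.
\end{proof}

For a finitely supported real sequence $z$, write $Gz=\sum z_lG_l$. The \emph{section at scale $s$} of a mosaic $L$ on Gaussian space is
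\begin{align*}
\ell(z)=L(X_z),\qquad X_z=\frac{sX+Gz}{\sqrt{s^2+|z|^2}}.
\end{align*}
Each $X_z$ is a standard Gaussian vector. For $0<\tau<1$ we also define the \emph{localized mosaic}
\begin{align*}
L^\tau(x)=L\bigl(\sqrt{1-\tau}\,Y+\sqrt\tau\,x\bigr).
\end{align*}
Its surface areas are $\sqrt\tau\,S$ and $\sqrt\tau\,S(w)$. The cell $C$ of $L$ becomes a cell of measure $f_C(Y)$, where $f_C(y)=P(\sqrt{1-\tau}\,y+\sqrt\tau\,Z\in C)$.

If $S=O(s)$ and $s\sqrt\tau\to\infty$, then the section of $L$ at scale $s$ and the section of $L^\tau$ at scale $s\sqrt\tau$ have the same limits. To see this, put $X=\sqrt{1-\tau}\,Y+\sqrt\tau\,Z$. For fixed $z$, the two sections evaluate $L$ at linear combinations of $Y,Z,G_1,G_2,\dots$ whose coefficients are unit vectors at distance $O(s^{-2}\tau^{-1/2})=o(1/s)$. The claim follows from \eqref{eq:crofG}.

\begin{theorem}\label{thm:main}
Let $s\to\infty$, and consider mosaics on Gaussian spaces of arbitrary dimensions such that
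\begin{align}\label{eq:small}
P\bigl(\gamma(C(X))>e^{-(1-\delta)s^2/2}\bigr)\to0\quad\text{for every }\delta>0.
\end{align}
Then $\liminf S/s\ge\sqrt2$. If $S/s\to\sqrt2$, then the sections at scale $s$ converge to $L_\infty$ on $\R^k$ for every $k$, and $S(u)=o(s)$ for every sequence of deterministic unit vectors $u$.
\end{theorem}

\begin{proof}
The first assertion follows from Lemma~\ref{lem:MN}. Assume that $S/s\to\sqrt2$.

\medskip\noindent\emph{Step 1: most of each cell lies near a hyperplane.}
We pass to $L^\tau$ with $\tau=1/s$. With high probability the cell $C=C(X)$ is such that $\{f_C>e^{-s/2}\}$ has measure at most $e^{s/2}\gamma(C)\le e^{-(1-o(1))s^2/2}$. By the Gaussian isoperimetric inequality and Cheeger's inequality, this set has $\lambda\ge(1-o(1))s^2/4$. Given $C$, the vector $Y$ has density $f_C/\gamma(C)$ with respect to $\gamma$. Lemma~\ref{lem:small} with $\kappa=\tau^{-1/2}$ therefore shows that $L^\tau$ satisfies \eqref{eq:small} at scale $s\sqrt\tau$.

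Let $\mathcal I=\Phi'\circ\Phi^{-1}$, so that $\mathcal I(p)\sim p\sqrt{-2\log p}$ as $p\to0$. Bobkov's inequality \cite{Bob} implies
\begin{align*}
\mathcal I(\gamma(C))\le\int\mathcal I(f_C)\,d\gamma+\int|\nabla f_C|\,d\gamma.
\end{align*}
Sum over the cells and take expectations. The left side is at least $(1-o(1))s$ by \eqref{eq:small}. The first term on the right is at most $\sqrt\tau\,S=o(s)$, by isoperimetry for $L^\tau$. Recall that $\nabla f_C(Y)$ is $\sqrt{(1-\tau)/\tau}$ times the first moment of the localized cell. After replacing $(L,s)$ by $(L^\tau,s\sqrt\tau)$ we may thus assume, in addition, that
\begin{align}\label{eq:moment}
\E\sum_i\Bigl|\int_{C_i}x\,\gamma(dx)\Bigr|\ge(1-o(1))s.
\end{align}

Let $\theta_i$ be the unit vector in the direction of $\int_{C_i}x\,\gamma(dx)$, chosen arbitrarily if the integral vanishes. Put $a_i(x)=\ip{\theta_i}{x}$ and $t_i=\sqrt{-2\log\gamma(C_i)}$. Lemma~\ref{lem:MN} and \eqref{eq:small} imply that $t_{L(X)}/s\to1$ in $L^1$. For a fixed cell, $P(a_i(X)>t_i+v\mid X\in C_i)\le e^{-v^2/2}$ for $v\ge0$. Hence $\E(a_{L(X)}(X)-t_{L(X)})_+$ is bounded, and \eqref{eq:moment} gives $a_{L(X)}(X)/s\to1$ in $L^1$.

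Let $\eps\to0$ slowly enough, with $\eps\ge s^{-1/2}$, and set $\Lambda=\{i:t_i^2\le(1+\eps)s^2\}$. Then
\begin{align}\label{eq:core}
|\Lambda|\le e^{(1+\eps)s^2/2},\qquad P\bigl(L(X)\in\Lambda,\ |a_{L(X)}(X)-s|\le\eps s\bigr)\to1.
\end{align}
We remove from $\Lambda$ all $i$ with $|\ip{\theta_i}{u}|>\eps^{1/4}$. This preserves \eqref{eq:core}. Indeed $|\ip uX|\le\eps s$ with high probability, so the probability that a removed index has $a_i(X)\ge(1-\eps)s$ is at most
\begin{align*}
o(1)+\exp\Bigl(\frac{(1+\eps)s^2}2-\frac{(1-2\eps)^2s^2}{2(1-\sqrt\eps)}\Bigr)=o(1).
\end{align*}

\medskip\noindent\emph{Step 2: a calibration.}
Call $i,j\in\Lambda$ \emph{opposed} if $\ip{\theta_i}{\theta_j}<-\sqrt\eps$. For $i\in\Lambda$ let $\chi_i$ be the truncation to $[0,1]$ of
\begin{align*}
\frac1{\eps s}\min\Bigl\{2\eps s-|a_i-s|,\ \min_{j\text{ opposed to }i}(a_i-a_j)\Bigr\},
\end{align*}
and let $\chi_i=0$ for $i\notin\Lambda$. These functions are $2$-Lipschitz, and $\chi_i\chi_j=0$ for opposed $i,j$. If the event in \eqref{eq:core} occurs and $\chi_{L(X)}(X)<1$, then some opposed pair has $a_i(X)+a_j(X)\ge(2-3\eps)s$. This has probability at most
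\begin{align}\label{eq:union}
\exp\Bigl((1+\eps)s^2-\frac{(2-3\eps)^2s^2}{4(1-\sqrt\eps)}\Bigr)=o(1).
\end{align}
So the vector field $V=\sum_i\chi_i\theta_i\1_{C_i}$ satisfies $V(X)=\theta_{L(X)}$ with high probability. As $\ip{V(x)}{x}\ge0$ everywhere, $\E\ip{V(X)}{X}\ge(1-o(1))s$.

Let $\mathcal H$ be the hypersurface measure on the union of the reduced boundaries of the cells, and let $\mu$ be $\mathcal H$ weighted by the Gaussian density. Almost every boundary point belongs to exactly two cells $C_i,C_j$ \cite[Theorem~4.17]{AFP}, so $\mu$ has mean mass $S/2$. At such a point let $\nu$ be the unit normal pointing into $C_i$, and let $[V]=\chi_i\theta_i-\chi_j\theta_j$. Then
\begin{align*}
DV=[V]\otimes\nu\,d\mathcal H+\sum_i\1_{C_i}\,\theta_i\otimes\nabla\chi_i\,dx.
\end{align*}
Gaussian integration by parts gives $\E\int\ip{[V]}{\nu}\,d\mu\ge(1-o(1))s$. By the choice of the cutoffs, $|[V]|^2\le\chi_i^2+\chi_j^2+2\sqrt\eps$. Hence
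\begin{align*}
\Delta:=\bigl|[V]-\sqrt2\,\nu\bigr|^2+\bigl(2-\chi_i^2-\chi_j^2\bigr)\le4+2\sqrt\eps-2\sqrt2\,\ip{[V]}{\nu}.
\end{align*}
Since $S/s\to\sqrt2$, the leading terms cancel on integration and we obtain
\begin{align}\label{eq:defect}
\E\int\Delta\,d\mu=o(s),\qquad\E\int\sqrt\Delta\,d\mu=o(s).
\end{align}
Because $\sqrt2\,|\ip\nu u|\le\sqrt\Delta+2\eps^{1/4}$, this proves $S(u)=o(s)$.

We record three further consequences. The \emph{size} of a matrix- or vector-valued measure means its mean total variation weighted by the Gaussian density, with the trace norm for matrices.
\begin{itemize}
\item[(a)] $DV=Q+R$, where $Q=\sqrt2\,\nu\otimes\nu\,d\mathcal H$ is symmetric and positive semidefinite and $R$ has size $o(s)$.
\item[(b)] The measure $x^{\top}DV$ has size $o(s^2)$. Indeed $|a_i-s|\le2\eps s$ wherever $\chi_i>0$, so $|\ip{[V]}{x}|\le s(\Delta+4\eps)$, and the absolutely continuous part has size $O(s)$.
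\item[(c)] The angle between $\nu$ and $\theta_i$ tends to $\pi/4$ uniformly as $\Delta\to0$. Indeed $\chi_i,\chi_j\to1$ and $\theta_i-\theta_j-\sqrt2\,\nu\to0$, whence $\ip{\theta_i}{\theta_j}\to0$.
\end{itemize}

\medskip\noindent\emph{Step 3: cyclic monotonicity.}
Define the \emph{slope} of the cell $C_i$ as the sequence $\xi_i=(\ip{\theta_i}{G_l})_{l\ge1}$. Regress $X,G_1,G_2,\dots$ on $X_z$, and apply \eqref{eq:core} to $X_z$. The residuals are independent of $\theta_{\ell(z)}$, so for fixed $z$
\begin{align}\label{eq:regress}
a_{\ell(z)}(X)/s\to1\ \text{in probability},\qquad\xi_{\ell(z)}-z\to(N_l)_{l\ge1}\ \text{in law},
\end{align}
where the $N_l$ are independent standard normal variables. We claim that for all $z_1,\dots,z_n$, with $z_{n+1}=z_1$,
\begin{align}\label{eq:cyc}
\Bigl(\sum_{a=1}^n\ip{\xi_{\ell(z_a)}}{z_{a+1}-z_a}\Bigr)_+\to0\quad\text{in probability}.
\end{align}

Smooth $V$ by the Ornstein--Uhlenbeck semigroup for a time $\eta$. This preserves (a) and increases the size in (b) by at most $O(\sqrt\eta\,s)$. We may therefore compute with a smooth field and let $\eta\to0$ in \eqref{eq:cyc2} below, for each member of the sequence.

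Put $x_a=X_{z_a}$. The coefficient vectors of $x_a$ and $x_{a+1}$ are joined by a great circle arc of length $\alpha=O(1/s)$. It defines a path $x(t)$, $0\le t\le\alpha$, for which $x(t)$ and $\dot x(t)$ are independent standard Gaussian vectors and
\begin{align*}
x_{a+1}-x(t)=\sin(\alpha-t)\,\dot x(t)-\bigl(1-\cos(\alpha-t)\bigr)\,x(t).
\end{align*}
Integration by parts and $Q\ge0$ give
\begin{align*}
\int\ip{V}{dx}-\ip{V(x_a)}{x_{a+1}-x_a}&=\int_0^\alpha\ip{DV\dot x}{x_{a+1}-x}\,dt\\
&\ge-\int_0^\alpha\bigl(\alpha|\ip{R\dot x}{\dot x}|+\alpha^2|\ip{DV\dot x}{x}|\bigr)\,dt.
\end{align*}
By (a) and (b), the last integral has mean $\alpha^2o(s)+\alpha^3o(s^2)=o(1/s)$.

Next, fill the closed polygon of coefficient vectors with geodesic triangles of total area $O(s^{-2})$. By Stokes' theorem, $\oint\ip V{dx}$ is an integral over these triangles of $\ip{DVv}{w}-\ip{DVw}{v}$. At each point, the images $v,w$ of an orthonormal tangent frame are independent standard Gaussian vectors, independent of the position. The symmetric part $Q$ cancels, so $\E|\oint\ip V{dx}|=o(1/s)$. Altogether
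\begin{align}\label{eq:cyc2}
\E\Bigl(s\sum_a\ip{V(x_a)}{x_{a+1}-x_a}\Bigr)_+\to0.
\end{align}
With high probability $V(x_a)=\theta_{\ell(z_a)}$. By \eqref{eq:regress}, the $a$-th term in \eqref{eq:cyc2} equals
\begin{align*}
\ip{\xi_{\ell(z_a)}}{z_{a+1}-z_a}-\tfrac12\bigl(|z_{a+1}|^2-|z_a|^2\bigr)+o_P(1).
\end{align*}
The quadratic terms telescope, and \eqref{eq:cyc} follows.

\medskip\noindent\emph{Step 4: orthogonality.}
We first relabel the cells. Let $\mathcal Q$ be the set of finitely supported rational sequences, and enumerate their norms as $r_1,r_2,\dots$. Put $p_i(r)=P(\ell(z)=i\mid L,X)$ for $|z|=r$. Gaussian isoperimetry gives $\E\sum_i\mathcal I(p_i(r))\le rS/s$. Since $\mathcal I(p)/p\to\infty$ as $p\to0$, the variable $1/p_{\ell(z)}(|z|)$ is tight. Discard null cells and number the others by decreasing $\sum_n2^{-n}p_i(r_n)$, adding empty cells if necessary. The numbering depends only on $(L,X)$, and now $\ell(z)$ is tight for each $z\in\mathcal Q$.

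Let $\Gamma_{ij}=\ip{\theta_i}{\theta_j}$. We claim that for orthogonal $z,z'\in\mathcal Q$
\begin{align}\label{eq:orth}
\operatorname{dist}\bigl(\Gamma_{\ell(z)\ell(z')},\{0,1\}\bigr)\to0\quad\text{in probability}.
\end{align}
Values below any fixed $-\delta<0$ are excluded by \eqref{eq:regress} and a union bound as in \eqref{eq:union}. For the remaining values we may take $z=re_1$ with $r>0$ and $z'_1=0$. Fix $i,j\in\N$ and $\delta>0$. By tightness it suffices to show that $P(A)\to0$, where $A$ is the event that $\ell(z)=i$, $\ell(z')=j$, and the angle between $\theta_i$ and $\theta_j$ lies in $[\delta,\pi/2-\delta]$.

When the angle lies in this range, let $v$ be obtained by rotating $\theta_i$ towards $\theta_j$ through the angle $\pi/4-\delta/4$. Otherwise let $v=\theta_i$. Then $v$ is a function of $(L,X)$, and on $A$
\begin{align*}
\ip{\theta_j-\theta_i}{v}\ge c:=2\sin(\delta/2)\sin(\delta/4)>0.
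\end{align*}
Up to a probability that is small for large $K$, we may include in $A$ the conditions $|\ip v{G_1}|\le K$ and $|\ip{\xi_i-\xi_j}{z-z'}|\le K$. Now replace $G_1$ by $G_1+Tv$ with $T=(K+1)/(rc)$. This fixes $X_{z'}$ and moves $X_z$ to $X_z+\beta Tv$, where $\beta=r/\sqrt{s^2+r^2}$.

Suppose that $A$ occurs and the moved point is still in $C_i$. Then the shifted variables satisfy $\ip{\xi_{\ell(z)}-\xi_{\ell(z')}}{z-z'}\le-1$. For the original variables this event has probability $o(1)$ by \eqref{eq:cyc}. The same holds after the shift, whose density has second moment $e^{T^2}$.

Suppose instead that the moved point is not in $C_i$. Let $\varphi$ be the conditional density of $X_z$ given $(L,X)$. On $A$, the value of $\varphi$ at $X_z$ exceeds its values along the segment by a factor of at most $e^{KT+T^2/2}$. Slicing $C_i$ by lines parallel to $v$ thus bounds the conditional probability of this case by
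\begin{align*}
\beta T\,e^{KT+T^2/2}\int_{\partial^*C_i}\ip\nu v_-\,\varphi\,d\mathcal H.
\end{align*}
By (c), $\ip\nu v\ge0$ when $\Delta$ is small, so $\ip\nu v_-$ is at most a constant multiple of $\Delta$. Extend the integral to all interfaces and average over $X$, which turns $\varphi$ into the Gaussian density. The result is $O(1/s)\,\E\int\Delta\,d\mu=o(1)$. This proves \eqref{eq:orth}.

\medskip\noindent\emph{Step 5: the limit is a maximum of affine functions.}
The countable family $(\Gamma,(\xi_i)_{i\in\N},(\ell(z))_{z\in\mathcal Q})$ is tight. Pass to a subsequential limit in law and keep the notation. By \eqref{eq:crofG},
\begin{align}\label{eq:lip}
P\bigl(\ell(z)\ne\ell(z')\bigr)\le|z-z'|/\sqrt\pi.
\end{align}
The law of $(\Gamma_{\ell(z)\ell(z')})_{z,z'}$ is invariant under translations in $\mathcal Q$. Indeed, a translation of $z$ acts on the coefficient vector of $X_z$ as a rotation up to an error $O(s^{-2})$, which is negligible by \eqref{eq:crofG}.

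For $n\in\N$, let $\mathcal Q_n$ consist of the $z\in\mathcal Q$ whose first $n$ coordinates vanish. Let $\mathcal F_n$ be generated by $\Gamma$, the coordinates $\xi_i(l)$ with $l>n$, and the labels $\ell(z)$ with $z\in\mathcal Q_n$. Given $\mathcal F_n$, the vectors $(\xi_i(l))_i$, $l\le n$, are independent and centered Gaussian with covariance $\Gamma$. This holds before the limit and passes to it through characteristic functions.

Call $i$ \emph{visible} if $i=\ell(z)$ for some $z\in\mathcal Q$. The labels at disjointly supported copies of $z$ form an exchangeable $\N$-valued sequence, in which every value that occurs does so infinitely often. Hence every visible label is attained on every $\mathcal Q_n$. By \eqref{eq:orth}, $\Gamma_{ij}\in\{0,1\}$ for visible $i,j$. The relation $\Gamma_{ij}=1$ divides the visible labels into \emph{classes}, and labels in one class have equal slopes.

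By \eqref{eq:cyc} the map $z\mapsto\xi_{\ell(z)}$ is cyclically monotone. Rockafellar's construction \cite{Roc} gives a function $F$ on $\mathcal Q$ with $F(0)=0$ and
\begin{align*}
F(z')\ge F(z)+\ip{\xi_{\ell(z)}}{z'-z},\qquad z,z'\in\mathcal Q.
\end{align*}
Consequently $g_i=F(z)-\ip{\xi_i}{z}$ does not depend on the choice of $z$ with $\ell(z)=i$, it depends only on the class of $i$, and $\ell(z)$ maximizes $g_i+\ip{\xi_i}z$ over the visible labels. Moreover $F(z)=\lim_{q\to\infty}q^{-1}\sum_{p<q}\ip{\xi_{\ell(pz/q)}}{z}$, which is $\mathcal F_n$-measurable for $z\in\mathcal Q_n$.

Thus the classes and their heights $g_j$ are $\mathcal F_n$-measurable. Given $\mathcal F_n$, the first $n$ coordinates of the slopes of the classes are i.i.d.\ standard normal.

\medskip\noindent\emph{Step 6: identification.}
Fix rational points $y_0=0,y_1,\dots,y_n\in\R^k$ and put $z_a=(y_a,K)$ with $K\in\N$. The law of the pattern of classes at these points does not depend on $K$, and it equals the law at $y_0,\dots,y_n$. We compute it by letting $K\to\infty$.

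Let $\mathcal F=\mathcal F_{k+1}$. Write the first $k+1$ coordinates of the slope of class $j$ as $(\zeta_j,N_j)$, and put $H_j=g_j+KN_j$. The class $j_a$ at $z_a$ is the almost surely unique maximizer of $H_j+\ip{\zeta_j}{y_a}$. By \eqref{eq:regress}, $\zeta_{j_a}-y_a$ and $N_{j_a}-K$ are standard Gaussian. Thus $H=H_{j_0}=\max_jH_j$ satisfies
\begin{align}\label{eq:gap}
0\le H-H_{j_a}\le\ip{\zeta_{j_a}-\zeta_{j_0}}{y_a}=O_P(1).
\end{align}
The conditional law of $H$ has no atoms, so we can choose $b$ with $P(H\le b\mid\mathcal F)=1/2$. Gaussian concentration gives $H=b+O_P(K)$. Hence $b-g_{j_a}=K^2+O_P(K)$, and with high probability all $j_a$ lie in the $\mathcal F$-measurable set
\begin{align*}
J=\bigl\{j:|b-g_j-K^2|\le K^{3/2}\bigr\}.
\end{align*}

Let $\pi_j=P(H_j>b\mid\mathcal F)$ and $\Pi=\sum_{j\in J}\pi_j$. Then $\Pi\le\log2$ and $\sup_{j\in J}\pi_j\to0$. For $j\in J$ we have $(b-g_j)/K\sim K$ uniformly. So for each fixed $T$, the conditional density of $H_j-b$ divided by $\pi_j$ tends to $e^{-g}$ in $L^1(-T,\infty)$, uniformly in $j\in J$. By Le Cam's Poisson approximation, the points $(H_j-b,\zeta_j)$ with $j\in J$ and $H_j-b>-T$ are, given $\mathcal F$, within $o(1)$ in total variation of a Poisson process with intensity $\Pi e^{-g}dg\,\gamma(d\zeta)$ on $(-T,\infty)\times\R^k$.

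Since $j_0\in J$ with high probability, $e^{-\Pi}\to1/2$ in probability. In particular $H-b$ is tight. By \eqref{eq:gap}, all $H_{j_a}$ exceed $b-T$ with probability close to one when $T$ is large. The same holds for the maximizers in the full Poisson process, where the factor $\log2$ only shifts the heights. Hence the pattern of classes has the law of the pattern of $L_\infty$.

It remains to show that a class contains only one label. By \eqref{eq:slope} and \eqref{eq:lip}, the probability that two points at distance $r$ have the same class but different labels is $o(r)$. Divide the segment between $z,z'\in\mathcal Q$ into $q$ equal parts. If its endpoints have the same class, then so do all division points, because the cells of $L_\infty$ are convex. The probability that this happens while $\ell(z)\ne\ell(z')$ is therefore at most $q\cdot o(1/q)$, and so it is zero.

All subsequential limits thus agree with $L_\infty$ at rational points. Convergence at arbitrary points follows from \eqref{eq:crofG}.
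\end{proof}

\section{Optimal Mosaics for $M=\R^d$}

Let $U:\R^k\to\R^d$ be a uniformly distributed linear isometry, independent of the mosaic, and let $h=h_d>0$. We say that \emph{most sections converge to $L_\infty$} if, for each fixed $k$, the conditional law given $U$ of every pattern of
\begin{align*}
z\mapsto L\bigl(\sqrt d\,h^{-1}Uz\bigr)
\end{align*}
converges in probability to the law of the corresponding pattern of $L_\infty$.

\begin{theorem}\label{thm:Rd}
Let $d\to\infty$, $R=R_d>0$, and $h=d/R$. Consider stationary mosaics in $\R^d$ for which $\int\rho(w)\,dw$ is at most the volume of a ball of radius $R$. Then $\liminf S/h\ge\sqrt2$, and there are such mosaics with $S/h\to\sqrt2$. Whenever $S/h\to\sqrt2$, most sections converge to $L_\infty$.
\end{theorem}
\begin{proof}
The first Dirichlet eigenvalue of the ball is $(1+o(1))h^2/4$, so existence follows from Lemma~\ref{lem:DL}.

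Let $v$ be the volume of the ball, let $s=\sqrt{\log d}$, and put $f_C(y)=P(y+sZ/h\in C)$. The cell $C=C(0)$ has mean volume at most $v$, so $|C|\le dv$ with high probability. In that case $\{f_C>e^{-s^2/2}\}$ has volume at most $d^2v$. Since $d^{2/d}\to1$, the isoperimetric inequality and Cheeger's inequality give
\begin{align}\label{eq:lam}
\lambda\bigl(\{f_C>e^{-s^2/2}\}\bigr)\ge(1-o(1))\,h^2/4\quad\text{with high probability}.
\end{align}
The rest of the proof uses only \eqref{eq:lam} and the finiteness of $|C|$.

Regard $x\mapsto L(sx/h)$ as a mosaic on Gaussian space. Its surface areas are $sS/h$ and $sS(u)/h$. By stationarity, the Gaussian measure of its cell at $X$ has the law of $f_C(sZ/h)$. The mass transport principle states that
\begin{align*}
\E\,\phi(C,0)=\E\,|C|^{-1}\int_C\phi(C,x)\,dx
\end{align*}
for translation invariant $\phi\ge0$. So this law is also that of $f_C(y)$, where $y$ has density $f_C/|C|$. Lemma~\ref{lem:small} with $\kappa=h/s$ yields \eqref{eq:small}, and Theorem~\ref{thm:main} gives the lower bound.

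Suppose that $S/h\to\sqrt2$. By Theorem~\ref{thm:main}, $L(sX_z/h)$ converges to $L_\infty$. The vector $sX_z/h-(sX+Gz)/h$ has a rotation invariant law and length $o_P(\sqrt d/h)$. By \eqref{eq:crof} and stationarity, $L(Gz/h)$ converges to $L_\infty$ as well.

Let $\Psi(G)$ be the conditional probability of a given pattern of $L(Gz/h)$ at $z_1,\dots,z_n$, where $G$ is viewed as a $d\times k$ matrix. Then
\begin{align*}
|\Psi(G)-\Psi(G')|\le\frac1{2h}\sum_aS\bigl((G-G')z_a\bigr).
\end{align*}
Theorem~\ref{thm:main} gives $\max_{|u|=1}S(u)=o(h)$. So $\Psi$ has Lipschitz constant $o(1)$, and its variance tends to zero by the Gaussian Poincar\'e inequality. Finally, write $G=UB$ with $B=(G^\top G)^{1/2}$. The matrix $B$ is independent of $U$, and $B/\sqrt d$ tends to the identity in probability. By \eqref{eq:crof}, $\E|\Psi(G)-\Psi(\sqrt d\,U)|\to0$.
\end{proof}

\begin{corollary}\label{cor:rho}
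In the setting of Theorem~\ref{thm:Rd}, suppose that $S/h\to\sqrt2$, and let $u$ be a uniformly distributed unit vector. Then $\rho(r\sqrt d\,u/h)\to\rho_\infty(r)$ in probability for each $r\ge0$, and
\begin{align*}
\sup_{r\ge0}\,\bigl|\E\rho\bigl(r\sqrt d\,u/h\bigr)-\rho_\infty(r)\bigr|\to0.
\end{align*}
\end{corollary}
\begin{proof}
The first assertion is the two-point case of the theorem. The function $\rho$ is continuous and positive definite, and $\E\cos(t\sqrt d\,u_1)\to e^{-t^2/2}$ uniformly in $t$ \cite{Sch}. By Bochner's theorem, $r\mapsto\E\rho(r\sqrt d\,u/h)$ is thus uniformly close to a nonnegative decreasing function. Its pointwise limit is continuous and vanishes at infinity, so the convergence is uniform.
\end{proof}

A periodic partition into cells of unit volume becomes stationary after a uniform random shift. Then $S$ is the mean surface area of a cell, and $R\sim\sqrt{d/(2\pi e)}$. Hence Theorem~\ref{thm:Rd} describes every sequence of such partitions with mean cell area $(2+o(1))\sqrt{\pi ed}$. For example, let $A$ be a lattice tile of unit volume with this surface area, such as the optimal convex tile of \cite{NS}. For each $r\ge0$ its covariogram satisfies
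\begin{align*}
|A\cap(A+ru)|\to\rho_\infty\bigl(\sqrt{2\pi e}\,r\bigr)\quad\text{in probability}.
\end{align*}

\section{Optimal Mosaics for $M=\Sp^d$}

Let $F(r)$ be the measure of a spherical cap of radius $r<\pi/2$. Its perimeter $F'(r)$ is proportional to $\sin^{d-1}r$. From $\cos r\int_0^r\sin^{d-1}t\,dt\le d^{-1}\sin^dr$ we get
\begin{align}\label{eq:cap}
F'(r)\ge d\cot r\;F(r).
\end{align}
We extend a mosaic on $\Sp^d$ to $\R^{d+1}\setminus\{0\}$ by $L(x)=L(x/|x|)$.

\begin{theorem}\label{thm:sphere}
Let $d\to\infty$, let $r=r_d$ satisfy $F(r)\to0$, and put $h=d\cot r$. Consider mosaics on $\Sp^d$ whose cells have measure at most $F(r)$ almost surely. Then $\liminf S/h\ge\sqrt2$, and there are isotropic such mosaics with $S/h\to\sqrt2$. Whenever $S/h\to\sqrt2$, the mosaics
\begin{align*}
z\mapsto L\Bigl(u_0+\sqrt d\,h^{-1}\sum_{l=1}^kz_lu_l\Bigr)
\end{align*}
converge to $L_\infty$ for each $k$, where $u_0,\dots,u_k$ is an independent uniformly distributed orthonormal frame.
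\end{theorem}
\begin{proof}
The condition $F(r)\to0$ means that $d\cos^2r\to\infty$.

For existence, let $t\in(0,r)$ be the polar angle and put $w=d\log(\sin r/\sin t)$. Take $\psi$ proportional to $e^{w/2}\eta(w/K)$, with $\eta\ge0$ smooth and compactly supported in $(0,1)$. On $0\le w\le K$ we have $\cos t\sim\cos r$ and $|\nabla w|=d\cot t\sim h$. The volume element is proportional to $e^{-w}dw/\cos t$. Hence $\|\nabla\psi\|_2^2/h^2\to1/4+O(K^{-2})$. Apply Lemma~\ref{lem:DL} and let $K\to\infty$ slowly.

Now put $s_0=h/\sqrt d$. Let $s\to\infty$ so slowly that $s^2=o(d\cos^2r)$ and $e^{s^2/2}F(r)\to0$, and put $\tau=s^2/s_0^2\to0$. As a mosaic on Gaussian space, $L$ has surface area $S\,\E|X|^{-1}\sim S/\sqrt d$. So $L^\tau$ has surface area $(1+o(1))sS/h$.

We verify \eqref{eq:small} for $L^\tau$. Condition on the mosaic, on $|Y|$, and on the cell $C$ containing $\sqrt{1-\tau}\,Y+\sqrt\tau\,Z$. With high probability $|Y|=(1+o(1))\sqrt d$. The direction $Y/|Y|$ has density proportional to $f(y)=f_C(|Y|y)$ on $\Sp^d$. This function satisfies \eqref{eq:grad} with $\kappa=|Y|/\sqrt\tau\sim h/s$, and by rotation invariance its integral is at most $F(r)$. Thus $\{f>e^{-s^2/2}\}$ has measure at most $F(r')$, where $F(r')=e^{s^2/2}F(r)$.

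Integrating \eqref{eq:cap} gives $\sin^2r'\le e^{s^2/d}\sin^2r$, and hence $\cot r'\sim\cot r$. Spherical isoperimetry, \eqref{eq:cap}, and Cheeger's inequality show that $\lambda(\{f>e^{-s^2/2}\})\ge(1-o(1))h^2/4$. Lemma~\ref{lem:small} now yields \eqref{eq:small}, and Theorem~\ref{thm:main} gives the lower bound.

If $S/h\to\sqrt2$, then the sections of $L^\tau$ at scale $s$ converge to $L_\infty$. So do the sections of $L$ at scale $s_0$, which equal $L(s_0X+Gz)$. Obtain $u_0,\dots,u_k$ from $X,G_1,\dots,G_k$ by orthonormalization. Then $s_0X+Gz$ is, with high probability, a positive multiple of $u_0+s_0^{-1}\sum_l(z_l+o_P(1))u_l$, with errors independent of the frame. By \eqref{eq:crof} these errors are negligible.
\end{proof}

In particular, if the mosaics in Theorem~\ref{thm:sphere} are isotropic and $S/h\to\sqrt2$, their correlation at great circle distance $t\tan r/\sqrt d$ tends to $\rho_\infty(t)$. This holds however slowly or quickly $F(r)$ tends to zero.

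\section{The Torus}

A measurable fundamental domain $A$ of $\R^d/\Z^d$ tiles $\R^d$ by integer translations. After a uniform random shift this is a stationary mosaic with $S=\Per(A)$ and $\rho(w)=|A\cap(A+w)|$. In particular $\rho$ vanishes on $\Z^d\setminus\{0\}$. Kindler, O'Donnell, Rao, and Wigderson \cite{KORW} found domains with surface area of order $\sqrt d$; see also \cite{AK}. Although the constraint is now anisotropic, the limit is unchanged.

\begin{theorem}\label{thm:torus}
Let $d\to\infty$ and $h=2\pi\sqrt d$. Consider stationary mosaics in $\R^d$ with $\rho=0$ on $\Z^d\setminus\{0\}$. Then $\liminf S/h\ge\sqrt2$, and there are fundamental domains with $S/h\to\sqrt2$. Whenever $S/h\to\sqrt2$, most sections converge to $L_\infty$ and the conclusions of Corollary~\ref{cor:rho} hold.
\end{theorem}
\begin{proof}
The open unit cube has first Dirichlet eigenvalue $\pi^2d=h^2/4$. Apply Lemma~\ref{lem:DL} on the torus, with $\psi$ compactly supported in this cube and close to the eigenfunction. Each cell lifts to $\R^d$ with the same perimeter. The union of the lifts is a fundamental domain whose mean perimeter is at most $(\sqrt2+o(1))h$.

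For the other assertions it suffices to prove \eqref{eq:lam} with $s=\sqrt{\log d}$. Almost surely the integer translates of $C=C(0)$ are disjoint up to null sets. Hence $|C|\le1$ and $\sum_{w\in\Z^d}f_C(y+w)\le1$ for all $y$. So $O=\{f_C>d^{-1/2}\}$ contains at most $\sqrt d$ points of each coset of $\Z^d$.

Let $B_j$ be the set of $x\in O$ such that $x+ne_j\in O$ for some integer $n\ne0$. Each point belongs to at most $\sqrt d$ of the sets $B_j$, and each line parallel to $e_j$ meets $O\setminus B_j$ in measure at most one.

For every $\delta>0$ there is a $K$ such that
\begin{align*}
\int_\R\phi'^2+K\int_{\R\setminus E}\phi^2\ge(\pi^2-\delta)\int_\R\phi^2
\end{align*}
for all $\phi\in H^1(\R)$ and all sets $E$ of measure at most one. Indeed, symmetric rearrangement reduces this to $E=[-1/2,1/2]$, and the ground state energy of a square well of unit width tends to $\pi^2$ as its depth grows. Let $\psi$ vanish outside $O$. Applying the inequality on all coordinate lines gives
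\begin{align*}
\|\nabla\psi\|_2^2+K\sqrt d\,\|\psi\|_2^2\ge(\pi^2-\delta)\,d\,\|\psi\|_2^2.
\end{align*}
Hence $\lambda(O)\ge(1-o(1))\pi^2d$, which is \eqref{eq:lam}.
\end{proof}

Table~\ref{tab} collects the three cases. The constraint enters the limit only through the unit of length.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{llll}
\hline
Space & Constraint & Least $S$ & Unit of length\\\hline
$\R^d$ & $\int\rho\le1$ & $2\sqrt{\pi ed}$ & $1/\sqrt{2\pi e}$\\
$\Sp^d$ & $m(C_i)\le F(r)\to0$ & $\sqrt2\,d\cot r$ & $\tan r/\sqrt d$\\
$\R^d/\Z^d$ & fundamental domain & $2\pi\sqrt{2d}$ & $1/(2\pi)$\\\hline
\end{tabular}
\caption{Asymptotic values as $d\to\infty$. When distances are measured in the given unit, the correlation function of every asymptotically optimal sequence, averaged over positions and directions, tends to $\rho_\infty$.}\label{tab}
\end{table}

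\end{document}
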